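# Regret Implies Power: Sample Sizes for Trials Run by Unclipped Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile health studies often run a separate bandit algorithm for each user over $T$ rounds, and then test whether the intervention works on average. Existing power guarantees for such studies clip the action probabilities, which costs regret linear in $T$. We show that, in Gaussian reward models, a regret guarantee is already a power guarantee, and we determine how one converts into the other.

If all users share one effect, any contextual bandit with regret $\mathcal R$ under arbitrary bounded baselines detects an effect of size $\delta$ with $O((\mathcal R/T\delta)^2)$ users. If users have different scalar effects with mean square $s^2$, the worst-case number of users is of exact order $(s^2+\mathcal V)/\delta^2$, where $\mathcal V$ is an explicit integral of the regret bound. Logarithmic regret gives $\mathcal V\asymp\log^4T/T$, close to the $1/T$ of uniform randomization, even for deterministic algorithms. Minimax regret $O(\sqrt T)$ gives only $\mathcal V\asymp\log T/\sqrt T$. A single test attains these sample sizes, up to logarithmic factors, without knowing which algorithms were run.

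## 1 Introduction

A mobile health trial has two purposes. Each participant should receive the treatments that help them, and the investigators should learn whether the treatment helps the population. Yao et al. (2021) formalized this problem. Each of $N$ users is served by a separate bandit algorithm, and the population effect is tested at the end. They guarantee power by clipping the action probabilities to a fixed interval. The clipped algorithm then takes the worse action a constant fraction of the time, so its regret against the true oracle is linear.

Their paper raises a more basic question and leaves it open: does an algorithm that personalizes well already produce a well-powered study? There are reasons for doubt. Good algorithms stop exploring, and many never randomize. Their sample means are biased, and averaging over users does not remove bias. In the simulations of Yao et al., the unclipped algorithms are badly underpowered.

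We show that the answer is nevertheless yes, to an extent determined by the regret curve.

1. **Common effect.** In the contextual, nonstationary model of Yao et al., with Gaussian noise, every regret bound gives a lower bound on power (Theorem 1).
2. **Heterogeneous effects.** This is our main result. When each user has their own scalar effect, we identify the worst-case sample size up to constant factors, for every regular regret bound (Theorems 2 and 3). Logarithmic regret nearly matches uniform randomization. Minimax-optimal regret can require $\sqrt T\log T$ times as many users.
3. **Unknown algorithms.** Up to logarithmic factors, the analyst needs neither the algorithms nor their action probabilities (Theorem 4).

**Generalizable Insights for Machine Learning in the Context of Healthcare.** A population test needs precise measurements of users whose effects are small. It needs only rough measurements of users whose effects are large, because those users already add much between-user variance. A low-regret algorithm must spend its exploration in just this way. The remaining threat to power is rare, premature commitment to one action, which makes an unaffected user look like a strong responder. Worst-case regret barely penalizes such mistakes, whereas gap-dependent regret does.

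**Structure.** Section 3 sets out the models. Sections 4 and 5 treat common and heterogeneous effects, with proof sketches. Section 6 describes what remains open. Appendix A contains the full proofs.

## 2 Related Work

One line of work obtains inference by changing the design. Yao et al. (2021) clip action probabilities, and Li et al. (2025) extend this to habituation dynamics. For a single bandit, Simchi-Levi and Wang (2023) and Ma et al. (2026) find the optimal trade-off between regret and precision, and construct policies attaining it. Their lower bounds say that low regret limits precision when the gap is large. We prove an implication in the other direction, for all algorithms in a regret class and for a population of bandits.

A second line analyzes adaptively collected data. Shin et al. (2019) and Wang et al. (2026) study the bias and risk of sample means. Deshpande et al. (2018), Hadad et al. (2021) and Zhang et al. (2022) give inference under exploration conditions. Deliu et al. (2021) propose a test for unclipped Thompson sampling. Imbens et al. (2026) relate regret to the power of tests that some arm of one bandit is effective. Adusumilli et al. (2026) study many adaptive experiments with random means, as we do, with the aim of empirical Bayes estimation. To our knowledge, none of these works derives a population sample size from a regret bound.

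Several of our tools are classical. Change of measure for bandits goes back to Lai and Robbins (1985), and the Brownian representation of invariant allocation rules to Robbins and Siegmund (1974). Our estimator repeats the Rao–Blackwell step of Blackwell (1947), which Emerson and Fleming (1990) and Bowden and Trippa (2017) applied to trials. Our lower bound uses the mixture stopping rule of Robbins (1970). Our covering argument uses moment matching, as in Ghosal and van der Vaart (2001).

## 3 Technical Preliminaries: Notation, Models, and Statistical Setting

**Basic Notation.** There are $N$ independent users and $T\ge2$ rounds. At round $t$ the algorithm sees the user's history $H_t$, including the current context. It chooses $A_t\in\{0,1\}$ with $\pi_t=P(A_t=1\mid H_t)$ and receives a reward $R_t$. We usually drop the user index $n$. The noise variables $\xi_t$ are independent $N(0,1)$.

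If the treatment effect at round $t$ is $\Delta_t$, the regret against the unclipped oracle is
$$\mathrm{reg}=E\sum_{t=1}^T|\Delta_t|\,\mathbf 1\{A_t\text{ is the worse action}\}.$$
The symbols $\lesssim$ and $\asymp$ hide absolute constants. In statements about sample size, the constants may depend on the error rates $\alpha,\beta>0$, where $\alpha+\beta<1$.

**Preliminaries: Common Effects.** Following Yao et al., let
$$R_t=\gamma_t(H_t)+(A_t-\pi_t)Z_t^\top\delta+\xi_t,\qquad \delta\in\mathbb R^p. \tag{1}$$
The features $Z_t=Z_t(H_t)$ are bounded. The marginal reward $\gamma_t$ is an unknown function with $|\gamma_t|\le\Gamma$. Contexts may depend on the past in any way. As $\delta$ varies, we hold $\gamma_t$ and the context mechanism fixed.

**Preliminaries: Heterogeneous Effects.** Fix known sequences $B_t\in\mathbb R^q$ and $Z_t\in[-1,1]$, with $G=\sum_t|Z_t|>0$. Let
$$R_{nt}=B_t^\top\gamma_n+A_{nt}Z_t\theta_n+\xi_{nt}. \tag{2}$$
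The effects $\theta_n$ are drawn independently from an unknown law $F$ on $[-1,1]$. The baselines $\gamma_n$ are arbitrary and may depend on $\theta_n$. Taking $B_t=Z_t=1$ gives the two-armed bandit. Other choices give personal time trends and fading effects. The case $q=0$ is a known baseline.

An algorithm is *invariant* if adding $B_t^\top\gamma$ to every reward, for any $\gamma$, leaves its actions unchanged. In the two-armed case this includes UCB, MOSS, successive elimination and flat-prior Thompson sampling. When $q=0$, every algorithm is invariant. The regret $\mathrm{reg}(\theta)$ of an invariant algorithm does not depend on $\gamma_n$.

The *information* $\tau$ collected on a user is the residual sum of squares from regressing $(A_tZ_t)_{t\le T}$ on $(B_t)_{t\le T}$. For two arms, $\tau=n_0n_1/T$, where $n_a$ counts the plays of action $a$. Trying each action once gives $\tau\ge1/2$.

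**Preliminaries: Regret Envelopes.** An *envelope* is a nonincreasing function $\rho:(0,1]\to(0,1]$ such that $h^2\rho(h)$ is nondecreasing and
$$\rho(h)\ge\min\Big\{1,\;C_0\frac{\log(e+Th^2)}{Th^2}\Big\}. \tag{3}$$
Here $C_0\ge4$ is an absolute constant, fixed in Appendix A.4. The floor (3) corresponds to the order of regret attained by Lai (1987). An algorithm *has envelope* $\rho$ if
$$\mathrm{reg}(\theta)\le G\,|\theta|\,\rho(|\theta|)\qquad\text{for }0<|\theta|\le1 .$$
Thus $\rho$ bounds the weighted fraction of wrong actions. For $u\in(0,1]$ define
$$\bar h(u)=\max\{h\le1:\rho(h)\ge u\},\qquad 
\mathcal V(\rho)=\int_0^1\min\big\{1,\;\bar h(u)^2\log^2(e/u)\big\}\,du. \tag{4}$$
So $\bar h(u)$ is the largest effect at which a fraction $u$ of the actions is allowed to be wrong.

Put $m_\rho=\log(e/\rho(1))\le1+\log T$. An algorithm is *warm-started* if $\tau\ge m_\rho$ almost surely. For two arms, it suffices to try each action $2m_\rho$ times.

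**Preliminaries: Hypothesis Testing.** In model (2), consider all $F$ with $\int\theta^2dF\le s^2$. We test
$$H_0:\int\theta\,dF=0\qquad\text{against}\qquad H_1:\Big|\int\theta\,dF\Big|\ge\delta .$$
The null allows some users to be helped and others to be harmed. Let $N^*(\mathcal A;s,\delta)$ be the least number of users for which, under algorithm $\mathcal A$, some test has Type 1 error at most $\alpha$ throughout $H_0$ and power at least $1-\beta$ throughout $H_1$.

## 4 Power of Unclipped Bandits with a Common Effect

The statistic of Yao et al. weights each round by $1/(\pi_t(1-\pi_t))$, a quantity that regret does not control. We use the unweighted score
$$U_n=\sum_t(A_{nt}-\pi_{nt})R_{nt}Z_{nt},\qquad 
Q_N=\Big(\sum_nU_n\Big)^{\!\top}\Big(\sum_nU_nU_n^\top\Big)^{-1}\Big(\sum_nU_n\Big).$$
When $\delta=0$, the $U_n$ are i.i.d. with mean zero. Hence $Q_N$ converges to $\chi^2_p$ whenever their covariance is finite and invertible, even if the noise is not Gaussian. Power is governed by the matrix
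$$J=E_0\sum_t\pi_t(1-\pi_t)Z_tZ_t^\top .$$

**Theorem 1.** *In model (1), fix $v\in\mathbb R^p$ and $G>0$, and suppose that $\kappa=E_0\min\{1,G^{-1}\sum_t|Z_t^\top v|\}$ is positive. If an algorithm has regret at most $\mathcal R$ at the two effects $\pm5\mathcal Rv/(\kappa G)$, then*
$$v^\top Jv\ge\frac{\kappa^3G^2}{80\,\mathcal R^2}.$$
*If $J$ is invertible, then under $\delta=v/\sqrt N$ the statistic $Q_N$ converges to a noncentral $\chi^2_p$ law with noncentrality at least $v^\top Jv/(1+\Gamma^2)$.*

*Proof (Sketch).* Opposite effects call for opposite actions, so the algorithm must distinguish at least one of them from zero. The divergence available for this is a quadratic form in $J$. See Appendix A.1. ∎

For deterministic features, take $G=\sum_t|Z_t^\top v|$, so that $\kappa=1$. Let $c_\beta$ be the noncentrality that gives power $1-\beta$. In the usual local approximation, a sufficient sample size is then
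$$N=80\,(1+\Gamma^2)\,c_\beta\left(\frac{\mathcal R}{\sum_t|Z_t^\top\delta|}\right)^2 .$$
For $\mathcal R=O(\sqrt T)$ and $Z_t=1$, this is $O(1/(T\delta^2))$, the same order as uniform randomization.

The regret bound must hold for history-dependent baselines. Krishnamurthy et al. (2018) and Kim and Paik (2019) prove bounds of this kind, for bounded and sub-Gaussian noise respectively. The requirement cannot be dropped: under a deterministic algorithm, $\delta$ disappears from (1), so no test has power.

## 5 Power of Unclipped Bandits with Heterogeneous Effects

When effects differ, the score above can fail. It weights each user by the amount of exploration, which depends on that user's effect. Averaging per-user sample means can also fail, because their bias persists as $N$ grows.

### 5.1 A Sample Size from Every Regret Bound

**Theorem 2.** *In model (2), let $\mathcal A$ be invariant with envelope $\rho$, and suppose $\tau\ge m_0\ge1/2$ almost surely. Put $\omega=\max\{1,m_\rho/m_0\}$. There is a statistic $Y$ of one user's data, depending on $\mathcal A$, such that for every $\theta$*
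$$E_\theta Y=\theta,\qquad \mathrm{Var}_\theta Y\lesssim\theta^2+\omega\,\mathcal V(\rho).$$
*Consequently, for $0<\delta\le s\le1$,*
$$N^*(\mathcal A;s,\delta)\lesssim\frac{s^2+\omega\,\mathcal V(\rho)}{\delta^2}.$$

A warm start gives $\omega=1$. Without one, $\omega=O(\log T)$.

*Proof (Sketch).* Once the baseline is removed, a user's data amount to a Brownian motion with drift $\theta$, observed until time $\tau$. If $\tau\le m$ with probability $u$ under $\theta=0$, the algorithm errs with probability of order $u$ at effects of size $(m\log(e/u))^{-1/2}$. So $\rho$ controls the whole lower tail of $\tau$. We bound the variance of a repeatedly Rao–Blackwellized estimator by this tail. See Appendix A.3. ∎

The $Y_n$ are i.i.d. with mean $\int\theta\,dF$. The ordinary $t$-test is therefore asymptotically valid, without knowledge of $s$ or $\rho$. The proof also gives a conclusion that needs no rate at all.

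**Corollary 1.** *Consider invariant algorithms with $\tau\ge1/2$ and $\mathrm{reg}(\theta)/G\to0$ for each $\theta\in[-1,1]$ as $T\to\infty$. Then $Y$ can be chosen so that $\sup_{|\theta|\le1}\mathrm{Var}_\theta Y\to0$. For every $F$, the variance of $Y_n$ thus tends to $\mathrm{Var}_F(\theta)$, as if each user's effect were observed exactly.*

### 5.2 The Sample Size Is Sharp

**Theorem 3.** *Take $q=0$ and $Z_t=1$. For every envelope $\rho$ there is a deterministic, warm-started algorithm $\mathcal A$ with envelope $\rho$ such that, for all $0<\delta\le s^2\le1$,*
$$N^*(\mathcal A;s,\delta)\gtrsim\frac{s^2+\mathcal V(\rho)}{\delta^2}.$$
*Hence, in this setting, the supremum of $N^*$ over warm-started algorithms with envelope $\rho$ is of exact order $(s^2+\mathcal V(\rho))/\delta^2$.*

*Proof (Sketch).* The algorithm treats until a mixture likelihood ratio for harm reaches one. The mixture makes false alarms as frequent as $\rho$ permits, at every effect size. A small fraction of truly harmed users is then hidden among these false alarms. See Appendix A.4. ∎

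Substituting standard regret bounds into (4) gives the following orders for $Z_t=1$, with $C$ a large constant and $T$ large.

| Regret guarantee | Order of $\bar h(u)$, capped at 1 | Worst-case $\delta^2N^*$ |
|---|---|---|
| $\mathcal R$, with $C\sqrt T\le\mathcal R\le T$ | $\mathcal R/(Tu)$ | $s^2+\frac{\mathcal R}{T}\log\frac{eT}{\mathcal R}$ |
| $C\sqrt T$ | $1/(u\sqrt T)$ | $s^2+\frac{\log T}{\sqrt T}$ |
| $C\log T/\lvert\theta\rvert$ | $\sqrt{\log T/(Tu)}$ | $s^2+\frac{\log^4T}{T}$ |

Uniform randomization needs $\delta^2N\asymp s^2+1/T$, and has linear regret. Every algorithm in the last row is within a factor $O(\log^4T)$ of this, and within a constant factor when $s^2\ge\log^4T/T$. By contrast, when $s^2=1/T$ and $\delta\le1/T$, some algorithm with $O(\sqrt T)$ regret needs of order $\sqrt T\log T$ times as many users, whichever test is used.

### 5.3 Testing Without Knowing the Algorithm

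Computing $Y$ requires knowing how the algorithm would act on other data. Testing does not.

**Theorem 4.** *In model (2), there is a test depending only on $(B_t,Z_t)_{t\le T}$, $N$, $s$ and $\delta$ with the following property. Suppose each user is served by a warm-started invariant algorithm with envelope $\rho$, where the algorithms may differ between users. If*
$$N\ge C\log^3(NT)\,\frac{s^2+\mathcal V(\rho)}{\delta^2}$$
*for an absolute constant $C$, then both error probabilities are at most $1/N$.*

*Proof (Sketch).* The likelihood of $F$ does not involve the algorithm. After each record is truncated, $\exp(O(\log^3(NT)))$ populations approximate all the others, and we maximize the likelihood over them. The statistic $Y$ enters only the analysis, where it separates $H_0$ from $H_1$ in Hellinger distance. See Appendix A.5. ∎

## 6 Directions for Extensions

**Vector-Valued Individual Effects.** Theorem 2 applies coordinate by coordinate when contexts form finitely many strata on a fixed schedule, each with its own copy of the algorithm. For general vector effects or non-invariant algorithms, exploration in one direction can depend on unknown parameters in another. Our proof does not cover that case.

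**Other Noise and Baseline Models.** Section 5 assumes Gaussian noise of known variance and a linear baseline. Combining heterogeneous effects with the arbitrary baselines of Section 4 remains open. We have also proved the matching lower bound only for a known baseline.

## 7 Discussion & Conclusion

An algorithm cannot personalize well without collecting the information that a population test needs. With a common effect, worst-case regret $\mathcal R$ guarantees a per-user variance of order $(\mathcal R/T)^2$. With heterogeneous effects, it guarantees only $s^2+(\mathcal R/T)\log(eT/\mathcal R)$, and gap-dependent bounds recover nearly all of the difference.

These are theoretical results. We have not optimized the constants or run simulations, and the logarithmic factors may matter in short studies. Clipping also remains useful for unplanned off-policy analyses. For the primary test in the models above, it is not necessary.

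## References

- Adusumilli, Gu and Tao (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.
- Blackwell (1947). Conditional expectation and unbiased sequential estimation. *Ann. Math. Statist.*
- Bowden and Trippa (2017). Unbiased estimation for response adaptive clinical trials. *Stat. Methods Med. Res.*
- Deliu, Williams and Villar (2021). Efficient inference without trading-off regret in bandits. arXiv:2111.00137.
- Deshpande, Mackey, Syrgkanis and Taddy (2018). Accurate inference for adaptive linear models. *ICML.*
- Emerson and Fleming (1990). Parameter estimation following group sequential hypothesis testing. *Biometrika.*
- Ghosal and van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*
- Hadad, Hirshberg, Zhan, Wager and Athey (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS.*
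- Imbens, Masoero, Rakhlin, Richardson and Vijaykumar (2026). Demonstration experiments. arXiv:2603.06941.
- Kim and Paik (2019). Contextual multi-armed bandit algorithm for semiparametric reward model. *ICML.*
- Krishnamurthy, Wu and Syrgkanis (2018). Semiparametric contextual bandits. *ICML.*
- Lai (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*
- Lai and Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Li, Carpenter, Buman and Mintz (2025). Power constrained nonstationary bandits with habituation and recovery dynamics. arXiv:2511.02944.
- Ma, Cai and Wei (2026). Optimal regret–inference tradeoffs in bandits: a geometric characterization. arXiv:2612.06557.
- Robbins (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*
- Robbins and Siegmund (1974). Sequential tests involving two populations. *JASA.*
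- Shin, Ramdas and Rinaldo (2019). On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746.
- Simchi-Levi and Wang (2023). Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS.*
- Wang, Chen and Lu (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.
- Yao, Brunskill, Pan, Murphy and Doshi-Velez (2021). Power constrained bandits. *Machine Learning for Healthcare.* arXiv:2004.06230.
- Zhang, Janson and Murphy (2022). Statistical inference after adaptive sampling for longitudinal data. arXiv:2202.07098.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Let $h=5\mathcal R/(\kappa G)$ and
$$X_\pm=\min\Big\{1,\;G^{-1}\sum_t|Z_t^\top v|\,\mathbf 1\{A_t\text{ is the worse action under }\pm v\}\Big\}.$$
Then $X_++X_-\ge\min\{1,G^{-1}\sum_t|Z_t^\top v|\}$. After possibly replacing $v$ by $-v$, we have $E_0X_+\ge\kappa/2$. The regret bound gives $E_{hv}X_+\le\mathcal R/(hG)=\kappa/5$.

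The laws $P_0$ and $P_{hv}$ differ only in the conditional mean of each reward, by $h(A_t-\pi_t)Z_t^\top v$. By the chain rule, $\mathrm{KL}(P_0\|P_{hv})=h^2v^\top Jv/2$. Apply data processing to a coin with success probability $X_+$. The binary divergence satisfies $\mathrm{kl}(x,y)\ge x\log(x/y)-x+y$, so
$$\tfrac12h^2v^\top Jv\ge\mathrm{kl}(\kappa/2,\kappa/5)\ge\kappa\big(\tfrac12\log\tfrac52-\tfrac3{10}\big)\ge0.158\,\kappa .$$
Substituting the value of $h$ proves the first claim.

Under $P_0$, the summands of $U_n$ are martingale differences. Hence
$$\Sigma=E_0U_nU_n^\top=E_0\sum_t\pi_t(1-\pi_t)(1+\gamma_t^2)Z_tZ_t^\top,\qquad J\preceq\Sigma\preceq(1+\Gamma^2)J .$$
Also $E_\delta U_n=E_\delta[\sum_t\pi_t(1-\pi_t)Z_tZ_t^\top]\,\delta$. As $\delta\to0$, $P_\delta\to P_0$ in total variation, and the fourth moments of $U_n$ stay bounded.

Under $\delta=v/\sqrt N$, Lyapunov's theorem therefore gives $N^{-1/2}\sum_nU_n\Rightarrow N(Jv,\Sigma)$, and $N^{-1}\sum_nU_nU_n^\top\to\Sigma$ in probability. The noncentrality is $v^\top J\Sigma^{-1}Jv\ge v^\top Jv/(1+\Gamma^2)$. ∎

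### A.2 Reduction to a Stopped Brownian Motion

Let $\mathcal N_t$ be the space of $c\in\mathbb R^T$ that are supported on the first $t$ coordinates and satisfy $\sum_ic_iB_i=0$. These spaces are nested, and their dimension grows by at most one per round. Whenever it grows, choose a unit vector $c^{(t)}\in\mathcal N_t$ orthogonal to $\mathcal N_{t-1}$. For these rounds,
$$\tilde R_t:=\sum_ic^{(t)}_iR_i=\theta x_t+\tilde\xi_t,\qquad x_t=\sum_ic_i^{(t)}A_iZ_i,$$
where the $\tilde\xi_t$ are independent $N(0,1)$. Set $x_t=0$ in the other rounds. By invariance, $A_t$ and $x_t$ are functions of the algorithm's random seed and the earlier $\tilde R_i$. The $c^{(t)}$ form an orthonormal basis of $\mathcal N_T$, so $\tau=\sum_tx_t^2\le T$.

Let $W$ be a Brownian motion with drift $\theta$, and put $V_t=\sum_{i\le t}x_i^2$. By the strong Markov property, we may generate the data recursively as
$$\tilde R_t=\big(W(V_t)-W(V_{t-1})\big)/x_t .$$
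If $x_t=0$, we use an independent $N(0,1)$ variable instead, and count it as part of the seed.

Let $\mathcal G_m$ be generated by the seed and by $W$ up to time $m$. By induction, each $V_t$ is a stopping time, and so is $\tau=V_T$. All actions are $\mathcal G_\tau$-measurable. At any bounded stopping time $m$, the likelihood ratio of $\theta$ against $0$ is
$$L_\theta(m)=\exp\{\theta W(m)-\theta^2m/2\}.$$
Conversely, the analyst can generate $W$ on $[0,\tau]$ from the data by inserting independent Brownian bridges. This requires neither $\theta$ nor the algorithm. We therefore treat that path as observed.

### A.3 Proofs of Theorem 2 and Corollary 1

Write $\mathrm{err}(\theta)=\mathrm{reg}(\theta)/(G|\theta|)$.

**Lemma 1.** *Suppose $m\ge1/2$ and $P_0(\tau\le m)\ge u>0$. Then $h=(2m\log(4/u))^{-1/2}$ is at most $1$, and $\mathrm{err}(h)+\mathrm{err}(-h)\ge u/7$. Under envelope $\rho$, it follows that*
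$$1/m\le2\log(4/u)\,\bar h(u/14)^2 . \tag{5}$$

*Proof.* Let $w\in[0,1]$ be the fraction of actions, weighted by $|Z_t|$, that are wrong for a positive effect. Then
$$\mathrm{err}(h)+\mathrm{err}(-h)=E_0\big[wL_h(\tau)+(1-w)L_{-h}(\tau)\big]\ge E_0\,e^{-h|W(\tau)|-h^2\tau/2}.$$
We have $P_0(\sup_{r\le m}|W(r)|>1/h)\le2e^{-1/(2h^2m)}=u/2$. So with probability at least $u/2$, both $\tau\le m$ and $h|W(\tau)|\le1$. The expectation is then at least $\frac u2\exp\{-1-1/(4\log4)\}\ge u/7$. Hence $\rho(h)\ge u/14$, which gives (5). ∎

**Lemma 2.** *Let $\tau\ge m_0>0$ be a bounded stopping time. Put $m_k=2^km_0$, $p_k=P_0(\tau<m_k)$, $\psi(p)=p\log(e/p)$, and*
$$S=\sum_{k\ge1}\frac{\psi(p_k)}{m_k}+\Big(\sum_{k\ge1}\sqrt{\frac{p_k}{m_k}}\Big)^2 .$$
*There is a function $Y$ of the path up to $\tau$ such that, for all $\theta$ and all $\lambda\ge1$,*
$$E_\theta Y=\theta,\qquad\mathrm{Var}_\theta Y\lesssim\theta^2/\lambda+e^\lambda S.$$

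*Proof.* Let $X_k=W(m_k)/m_k$, $E_k=\{\tau\ge m_k\}$ and $K=\max\{k:\tau\ge m_k\}$. For $\mathcal G_{m_k}$-measurable $\zeta$, define
$$\Pi_k\zeta=\mathbf 1_{E_k}\,\frac{E[\zeta\mathbf 1_{E_k}\mid X_k]}{g_k},\qquad g_k=P(E_k\mid X_k).$$
Since $X_k$ is sufficient on $\mathcal G_{m_k}$, this operator does not depend on $\theta$. It is an orthogonal projection in $L^2(P_\theta)$, whose norm we denote by $\|\cdot\|$. Set
$$Y_0=X_0,\qquad Y_k=Y_{k-1}\mathbf 1_{E_k^c}+\Pi_kY_{k-1},$$
and let $Y$ be the eventual value of $Y_k$. It is a function of $(K,X_K)$. Each step preserves the mean, so $E_\theta Y=\theta$.

Let $e_k=Y_k-X_{\min(k,K)}$ and $D_k=X_{k-1}-X_k$. Then
$$e_k=\big(e_{k-1}\mathbf 1_{E_k^c}+\Pi_ke_{k-1}\big)+\Pi_kD_k,$$
and the bracket has norm at most $\|e_{k-1}\|$. The variable $D_k$ is $N(0,1/m_k)$ and independent of $X_k$. By the conditional Cauchy–Schwarz inequality,
$$E[D_k\mathbf 1_{E_k}\mid X_k]^2=E[D_k(\mathbf 1_{E_k}-g_k)\mid X_k]^2\le g_k(1-g_k)/m_k .$$
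Thus $\|\Pi_kD_k\|^2\le p_k^\theta/m_k$, where $p_k^\theta=P_\theta(\tau<m_k)$. Summing over $k$ gives
$$\|Y-X_K\|\le\sum_{k\ge1}\sqrt{p^\theta_k/m_k}. \tag{6}$$
A standard normal $\xi$ satisfies $E[\xi^2\mathbf 1_E]\lesssim\psi(P(E))$ for every event $E$. Since $\{K=k\}\subset E_{k+1}^c$,
$$\|X_K-\theta\|^2\lesssim\sum_{k\ge1}\psi(p_k^\theta)/m_k . \tag{7}$$

It remains to compare $p_k^\theta$ with $p_k$. A change of measure gives
$$p_k^\theta\le e^\lambda p_k+q_k,\qquad q_k=P_\theta(\log L_\theta(m_k)>\lambda).$$
With $x=|\theta|\sqrt{m_k}$, the log likelihood ratio is distributed as $x^2/2+x\xi$. If $x^2\le\lambda$, then $q_k\le P(\xi>\lambda/(2x))\le48x^4/\lambda^4$. In all cases, therefore,
$$q_k\le\min\{1,\;48(\theta^2m_k/\lambda)^2\}.$$
Split the sums at $m_k=\lambda/\theta^2$ and use $\psi(q)\lesssim q^{3/4}$. Both parts are geometric, so
$$\sum_k\sqrt{q_k/m_k}\lesssim|\theta|/\sqrt\lambda,\qquad\sum_k\psi(q_k)/m_k\lesssim\theta^2/\lambda .$$
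The square root and $\psi$ are increasing and concave on $[0,1]$ and vanish at zero, so they are subadditive. Inserting these bounds into (6) and (7) proves the lemma. ∎

**Two properties of envelopes.** The two monotonicity conditions make $\rho$ continuous. Hence $\rho(\bar h(u))\ge u$, with equality if $\bar h(u)<1$. Since $h^2\rho(h)$ is nondecreasing,
$$u\bar h(u)^2\le\rho(1),\qquad\text{and}\qquad u\bar h(u)^2\le u'\bar h(u')^2\ \text{ if }u'\le u\text{ and }\bar h(u')<1 . \tag{8}$$

**Proof of Theorem 2.** We show that $S\lesssim\omega\mathcal V(\rho)$. For $i\ge1$ let
$$b_i=e^{-i}\min\{1,\;i^2\bar h(e^{-i})^2\},\qquad\omega_i=\max\{1,i/m_0\}.$$
Comparing $b_i$ with the integral (4) over $[e^{-i-1},e^{-i}]$ gives $\sum_ib_i\lesssim\mathcal V(\rho)$.

For $j\ge1$, group the indices $k$ with $e^{-j}<p_k\le e^{1-j}$, and put $i=j+3$. By (5) and $14<e^3$, every index in this group satisfies
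$$1/m_k\le\min\{1/m_0,\;2i\,\bar h(e^{-i})^2\}\le2\omega_ie^ib_i/i .$$
It also satisfies $p_k\le e^{4-i}$ and $\log(e/p_k)\le i$. Within a group, the $m_k$ grow geometrically. Therefore
$$S\lesssim\sum_i\omega_ib_i+\Big(\sum_i\sqrt{\omega_ib_i/i}\Big)^2 . \tag{9}$$

Let $I$ be the least $i\ge1$ with $i\bar h(e^{-i})\ge1$. Since $\bar h(u)=1$ for $u\le\rho(1)$, we have $I\le m_\rho$.

For $i\ge I$, we have $b_i=e^{-i}$ and $\omega_i\le\omega(1+i-I)$. These indices contribute $O(\omega b_I)$ to (9).

For $i<I$, we have $\omega_i\le\omega$, and $b_i/i$ is nondecreasing by (8). By the Cauchy–Schwarz inequality,
$$\Big(\sum_{i<I}\sqrt{b_i/i}\Big)^2\le4\Big(\sum_{I/2\le i<I}\sqrt{b_i/i}\Big)^2\le4\sum_ib_i .$$

Thus $S\lesssim\omega\mathcal V(\rho)$, and Lemma 2 with $\lambda=1$ gives the variance bound. Under any $F$ with $\int\theta^2dF\le s^2$, the $Y_n$ are i.i.d. with mean $\int\theta\,dF$ and second moment $O(s^2+\omega\mathcal V(\rho))$. Reject when $|N^{-1}\sum_nY_n|\ge\delta/2$. Chebyshev's inequality gives the stated sample size. ∎

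**Proof of Corollary 1.** Take $m_0=1/2$. The first part of Lemma 1 shows that $p_k\to0$ for each $k$. By dominated convergence, $S\to0$. In Lemma 2, let $T\to\infty$ and then $\lambda\to\infty$. ∎

### A.4 Proof of Theorem 3

Here $R_t=A_t\theta+\xi_t$ and $G=T$, and $\tau$ is the number of treated rounds. For $u\in(0,1)$ put
$$a_1(u)=\tfrac13\min\{1,\bar h(u)\log(e/u)\},\qquad a_2(u)=\tfrac13\min\{1,(Tu)^{-1/2}\}.$$
By (3), $a_2\le a_1$. Define a measure $\nu$ on $(0,1/3]$, of total mass $1/18$, by
$$\int f\,d\nu=\frac1{36}\int_0^1\big[f(a_1(u))+f(a_2(u))\big]\,du .$$
Let $W(t)$ be the sum of the first $t$ rewards under treatment, and let $\Lambda_t=\int L_{-a}(t)\,\nu(da)$. Put $m_0=\lceil m_\rho\rceil\le T$.

The algorithm treats until the first $t\ge m_0$ with $\Lambda_t\ge1$, and never treats afterwards. If there is no such $t\le T$, then $\tau=T$. This algorithm is deterministic and warm-started.

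**Step 1: Regret at $\theta=h>0$.** Let $\mathcal E=\{\Lambda_\tau\ge1\}$. Then $\mathrm{err}(h)\le P_h(\mathcal E)$. On $\mathcal E$ we have $W(\tau)<0$, because $\nu$ has mass less than one.

For $w\ge1/2$ put $u_w=\rho(1/(2w))$, and for $0<w<1/2$ put $u_w=0$. If $u>u_w$, then $\bar h(u)\le1/(2w)$. When $|W(\tau)|\le w$, the part of $\Lambda_\tau$ coming from $u>u_w$ is therefore at most
$$\frac1{18}\int_0^1(e/u)^{1/2}du<\frac12 .$$
On $\mathcal E$, the remaining part must then exceed $1/2$. That part is a nonnegative $P_0$-martingale with initial value $u_w/18$. Ville's inequality and the envelope conditions give
$$P_0(\mathcal E,\,|W(\tau)|\le w)\le u_w/9\le\rho(h)\max\{1,4h^2w^2\}/9 .$$
Consequently,
$$P_h(\mathcal E)\le E_0\big[e^{-h|W(\tau)|}\mathbf 1_{\mathcal E}\big]\le\frac{\rho(h)}9\int_0^\infty he^{-hw}(1+4h^2w^2)\,dw=\rho(h).$$

**Step 2: Regret at $\theta=-h<0$.** Now $\mathrm{err}(-h)=E_{-h}\tau/T$. If $Th^2\le4$, then $\rho(h)=1$ and there is nothing to prove. Otherwise, the $a_2$ component puts mass at least $\mu=1/(12Th^2)$ on $[h/6,h/3]$.

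By Jensen's inequality, $\log\Lambda_t\ge\log\mu+M_t$, where $M_t$ is an average of $\log L_{-a}(t)$ over this interval. Under $-h$, $M_t$ is a Gaussian random walk. Its steps have mean at least $h^2/8$ and standard deviation at most $h/3$. Thus
$$P_{-h}(\tau>t)\le e^{-h^2t/60}\qquad\text{for }t\ge\max\{m_0,\;16\log(1/\mu)/h^2\}.$$
Also $m_0\le2+\log T\le2+\log(Th^2)+h^{-2}$. It follows that $E_{-h}\tau\le C\log(e+Th^2)/h^2$ for an absolute constant $C$. Fix $C_0=\max\{4,C\}$ in (3). The algorithm then has envelope $\rho$.

**Step 3: $E_{-a}\Lambda_\tau\lesssim1$ for $0<a\le1/3$.** First consider time $m_0$, and note that $m_0\le2+\log(1/\rho(1))$.

- If $u\ge\sqrt{\rho(1)}$, then (8) gives $\bar h(u)\le\rho(1)^{1/4}$, so $m_0\bar h(u)\le3$.
- If $u<\sqrt{\rho(1)}$, then $m_0\le2\log(e/u)$.

In both cases $m_0a_1(u)\le\log(e/u)$. Hence
$$E_{-a}\Lambda_{m_0}=\int e^{aa'm_0}\,\nu(da')\le\frac1{18}\int_0^1(e/u)^{1/3}du\le1 .$$

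Next fix $t>m_0$, and condition on a past with $\tau\ge t$, so that $\Lambda_{t-1}<1$. Then $\Lambda_t=\varphi(y)$, where $y=-R_t\sim N(a,1)$. The function $\varphi$ is continuous, increasing and unbounded. It satisfies $\varphi(0)<1$ and $\varphi(y+x)\le e^x\varphi(y)$ for $x\ge0$. Let $y_0>0$ solve $\varphi(y_0)=1$. Then
$$E[\Lambda_t\mid\Lambda_t\ge1,\text{ past}]\le E[e^{y-y_0}\mid y\ge y_0]\lesssim1 .$$
The last bound holds because the normal law has increasing hazard rate and $y_0-a\ge-1$. Summing over the disjoint stopping events proves the claim, since $\Lambda_\tau<1$ off $\mathcal E$.

**Step 4: The testing bound.** Let $b=\int a^2d\nu$, so that $b\ge\mathcal V(\rho)/324$. Suppose first that $\delta\le\sqrt b$.

Let $F_0$ be the point mass at zero. Let $F_1$ place the measure $(\delta/b)\,a\,\nu(da)$ on the effects $-a$, and its remaining mass at zero. This is a probability law, because $\int a\,d\nu\le\sqrt b$. Its mean is $-\delta$, and its second moment is at most $\delta\le s^2$.

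For one user's data, the Cauchy–Schwarz inequality and Step 3 give
$$\chi^2(P_{F_1}\|P_{F_0})\le\frac{\delta^2}{b^2}E_0\Big(\int aL_{-a}(\tau)\,d\nu\Big)^2
\le\frac{\delta^2}{b^2}\int a^2\,E_0[\Lambda_\tau L_{-a}(\tau)]\,d\nu\lesssim\frac{\delta^2}{b}.$$
A test with error rates $\alpha$ and $\beta$ requires $(1+\chi^2)^N-1\ge4(1-\alpha-\beta)^2$. Hence $N^*\gtrsim b/\delta^2$. If $\delta>\sqrt b$, this bound is trivial.

Finally, compare the law with equal weights on $\pm s$ to the law with weights $(1\pm\delta/s)/2$. Their means are $0$ and $\delta$, and their $\chi^2$ divergence is $\delta^2/s^2$. By data processing, $N^*\gtrsim s^2/\delta^2$. The two bounds together prove the theorem. ∎

### A.5 Proof of Theorem 4

Put $\ell=\log(NT)$.

**Step 1: Truncation.** Inspect $W$ at the times $m=2^i(1+\log T)\le T$, for $i\ge0$. Let $\sigma$ be the first of these with $|W(m)|\ge4\sqrt{\ell m}$, and let $\sigma=T$ if there is none. The analyst uses each path only up to $\tau'=\min\{\tau,\sigma\}$. Note that $\tau'\ge m_\rho$.

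A union bound gives $P_0(\sigma<T)\le T^{-2}$. So, with $m_0=m_\rho$, truncation increases each $p_k$ in Lemma 2 by at most $T^{-2}$. Since $\mathcal V(\rho)\ge\rho(1)\ge1/T$, we still have $S\lesssim\mathcal V(\rho)$. Each truncated record therefore admits an unbiased $Y$ with $E_FY^2\lesssim s^2+\mathcal V(\rho)$ under both hypotheses.

Take $F\in H_0$ and $F'\in H_1$. Let $d^2=\int(\sqrt{dP_F}-\sqrt{dP_{F'}})^2$ be the squared Hellinger distance between the laws of one truncated record. By the Cauchy–Schwarz inequality,
$$\delta^2\le(E_FY-E_{F'}Y)^2\le2d^2\,(E_FY^2+E_{F'}Y^2).$$
Thus, for every user,
$$d^2\gtrsim\delta^2/(s^2+\mathcal V(\rho)). \tag{10}$$

**Step 2: A cover that works for all algorithms.** Partition $[-1,1]$ into $M\le2+\log_2T$ cells $I_j$. These are the dyadic annuli $\{a<|\theta|\le2a\}$, together with a central interval of radius at most $T^{-1/2}$. Let $r_j=\sup_{I_j}|\theta|$. Put $t_j=128\ell/a^2$ for an annulus, and $t_j=T$ for the central cell. Then
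$$r_j^2t_j\le512\ell,\qquad P_\theta(\sigma>t_j)\le e^{-8\ell}\quad\text{for }\theta\in I_j .$$
The second bound is trivial if $t_j\ge T$. Otherwise some inspection time $m$ lies in $[t_j/2,t_j]$, and at that time $|\theta|m\ge8\sqrt{\ell m}$.

Define $\mu_{jk}(F)=\int_{I_j}(\theta/r_j)^kdF\in[-1,1]$. Since $E_0[L_\theta(t)L_{\theta'}(t)]=e^{\theta\theta't}$,
$$E_0\Big(\int_{I_j}L_\theta(t_j)\,d(F-F')\Big)^2=\sum_{k\ge0}\frac{(r_j^2t_j)^k}{k!}\big(\mu_{jk}(F)-\mu_{jk}(F')\big)^2 .$$
For a large absolute constant $C_1$, this is at most $e^{-16\ell}$ whenever the moments with $k\le C_1\ell$ agree to within $e^{-C_1\ell}$. Suppose they agree in every cell. Splitting each cell's contribution according to whether $\sigma\le t_j$, we find that the laws of $W$ stopped at $\sigma$ differ by at most $(M+2)e^{-8\ell}$ in total variation. By data processing, the same bound holds for the truncated record under any algorithm.

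Divide the cube of these $O(\ell^2)$ moments into $e^{O(\ell^3)}$ boxes of side $e^{-C_1\ell}$. From each box that meets $H_0$, choose one representative in $H_0$. Do the same for $H_1$.

**Step 3: The test.** Maximize
$$\prod_{n=1}^N\int\exp\{\theta W_n(\tau_n')-\theta^2\tau_n'/2\}\,dF(\theta)$$
over the representatives, and reject if a maximizer lies in $H_1$. This rule involves neither the algorithms nor $\rho$.

Replacing the true $F$ by its representative changes the error probability by at most $N(M+2)e^{-8\ell}\le1/(2N)$. Under that representative, fix any representative of the other hypothesis. By Markov's inequality applied to the square root of the likelihood ratio, its likelihood is at least as large with probability at most $\prod_n(1-d_n^2/2)$.

By (10) and a union bound, the error probability is at most
$$\frac1{2N}+\exp\Big\{C_2\ell^3-\frac{c\,N\delta^2}{s^2+\mathcal V(\rho)}\Big\}$$
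for absolute constants $c,C_2>0$. This is at most $1/N$ when the constant $C$ in the theorem is large enough. ∎
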